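# False Discovery Rate of BIC Tuning in Diagonally Dominant Gaussian Graphical Models

Claude

*Autonomous unpublished manuscript*

*Abstract:* Consistency theorems for the Bayesian information criterion (BIC) require every edge to be detectable. We study BIC with no condition on the weakest edge. The dimension $p$ is polynomial in the sample size $n$, the degrees are $n^{o(1)}$, and the inverse correlation matrix is diagonally dominant with an explicit margin. The tuning parameter ranges over an interval that includes grossly overfitted models. For the LASSO and SCAD penalties, we prove that the ordinary BIC, evaluated at the penalized estimate, has false discovery rate $O(1/\log n)$. No correction for the number of candidate edges is needed. For the LASSO, when the off-diagonal row sums tend to zero, we obtain sharp constants. With $s$ true edges, the sensitivity passes from zero to one at squared edge strength $\{2\log(p^2/s)+\log n\}/n$. Above this boundary, if $s/\log n\to\infty$, the false discovery proportion is asymptotic to $2/\log n$. We also give a finite-sample bound for independent normal statistics.

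*Key words and phrases:* BIC; False discovery rate; Gaussian graphical model; Penalized likelihood; Weak signals

## 1. Introduction

In a Gaussian graphical model, two variables are joined by an edge when their entry in the inverse covariance matrix is nonzero. The graph is commonly estimated by penalized likelihood, with the LASSO penalty (Yuan and Lin, 2007) or the SCAD penalty (Fan and Li, 2001; Fan, Feng and Wu, 2009). Each value of a tuning parameter $\lambda$ produces a graph, and one of these must be chosen.

Wang, Li and Tsai (2007) proved that BIC makes this choice consistently in regression. Gao, Pu, Wu and Xu (2009) treated graphical models of fixed dimension, and their 2012 article added an extra penalty for diverging dimension. Foygel and Drton (2010) proved consistency of an extended BIC for decomposable graphs. Fan and Tang (2013) treated generalized linear models with penalties that grow with $\log p$. Lyu, Kolar and Aragam (2026) studied approximate cross validation.

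This literature aims at exact recovery, which is possible only if every edge is strong enough. Yet in Table 3 of Gao et al. (2009), at $n=100$, BIC misses more than half of the edges while its specificity exceeds $0.98$. In such a setting the practical question is how many of the reported edges are false.

In this article we show that, in a diagonally dominant class of models, BIC controls the false discovery rate of Benjamini and Hochberg (1995) whatever the strength of the weakest edges. The reason is as follows. Let the criterion charge $\kappa$ per edge, and suppose that $R$ edges are selected, $V$ of them false. Raise $n\lambda^2/2$ by a small amount $y$. When correlations are weak, the extra LASSO shrinkage adds about $2Ry$ to the deviance. It also removes about $Vy$ false edges, because normal tails have hazard rate near one on this scale. At a minimizer we should therefore have
$$V/R\lesssim 2/\kappa .$$
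The number of candidate edges does not enter. It is essential that the likelihood is evaluated at the penalized estimate, as in Gao et al. (2009), and is not refitted.

Earlier links between model selection and false discovery rates build the number of hypotheses into the penalty (Abramovich et al., 2006; Frommlet et al., 2012; Bogdan et al., 2015). Liu (2013) controls the rate for graphs by a separate testing procedure, which does not need diagonal dominance. Our results concern the usual estimator with its usual tuning rule.

We use several known ideas. Exponential spacings of null LASSO knots appear in Lockhart et al. (2014) and are used for sequential testing by G'Sell et al. (2016). Diagonal dominance is known to give nested LASSO paths in regression (Duan et al., 2012). Our second-moment count of exceedances follows the approach of Liu (2013).

Section 2.1 gives the setting and Section 2.2 studies the solution path. Section 2.3 bounds the false discovery rate, and Section 2.4 gives the sharp results for the LASSO. Section 3 contains the finite-sample bound.

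## 2.1. Penalized Likelihood and the Information Criterion

We observe $n$ independent centered normal vectors in $\mathbb R^p$ and standardize the variables. Let $\Sigma$ be the correlation matrix, $S$ the sample correlation matrix, and $C_0=\Sigma^{-1}=(c_{ij})$. The true edge set $E_T$ has $s$ elements. A pair $\{i,j\}\notin E_T$ with $i\ne j$ is called *null*. Put
$$L(C)=-\log\det C+\operatorname{tr}(CS),\qquad Q_\lambda(C)=L(C)+\sum_{i\ne j}p_\lambda(|C_{ij}|).$$

For the LASSO, $p_\lambda(u)=\lambda u$, and $\hat C_\lambda$ is the positive definite minimizer of $Q_\lambda$. In this case set $\mu=0$.

For SCAD, $p_\lambda'(u)=\min\{\lambda,\mu(a\lambda-u)_+\}$, with $a=3.7$ and $\mu=1/(a-1)$. The objective is unbounded below when $p>n$, so we minimize it over positive definite matrices of spectral norm at most $3/2$. It is strictly convex on that set, since $4/9>\mu$. The constraint will turn out to be inactive.

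Let $R(\lambda)$ be the number of edges of $\hat C_\lambda$, and $V(\lambda)$ the number of these that are null. Let $\hat\lambda$ be the smallest minimizer over $\Omega=[\lambda_{\min},\lambda_{\max}]$ of
$$IC_\lambda=L(\hat C_\lambda)+\frac{\kappa_n}{n}R(\lambda).$$
The BIC of Gao et al. (2009) is the case $\kappa_n=\log n$. Write
$$\hat R=R(\hat\lambda),\qquad \hat V=V(\hat\lambda),\qquad \mathrm{FDP}=\hat V/\max(\hat R,1),\qquad \mathrm{FDR}=\mathbb E(\mathrm{FDP}).$$

Put $\ell=\log p$ and $r=(\ell/n)^{1/2}$. We consider any sequence of models satisfying the following conditions, with $\gamma\ge1$ and $\beta$ fixed.

**(C1)** $n^{1/\gamma}\le p\le n^\gamma$, and all degrees are at most $d$, where $1\le d=n^{o(1)}$.

**(C2)** $\sum_{j\ne i}|c_{ij}|\le\beta c_{ii}$ for every $i$, where $\beta<\sqrt2-1$ for the LASSO and $\beta\le0.15$ for SCAD.

**(C3)** $\lambda_{\min}^2=2\{1-1/(4\gamma)\}r^2$, $\ \lambda_{\max}/r\to\infty$, $\ d\lambda_{\max}\to0$, and $1\le\kappa_n=O(\log n)$.

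There is no lower bound on the nonzero $|c_{ij}|$, and $s$ may be zero or far larger than $n$. The lower limit of $\Omega$ does not itself provide error control: Lemma 2.4 shows that almost all edges selected at $\lambda_{\min}$ are false.

We write $|M|$ for the matrix of absolute entries and $|M|_{\max}$ for its largest entry. The maximum absolute row sum, spectral norm and Frobenius norm are $\|M\|_\infty$, $\|M\|$ and $\|M\|_F$. The standard normal tail is $\bar\Phi$. Positive constants $K,c$ may change between lines, and $n$ is taken large.

Let $A_{ij}=c_{ij}/c_{ii}$ for $i\ne j$, and $A_{ii}=0$. The off-diagonal entries of $C_0\Sigma=I$ give the first bound below. The diagonal entries give the second, and a Neumann series gives the bound on $\Sigma$:
$$|\Sigma_{ij}|\le\sum_k|A_{ik}|\le\beta\ \ (i\ne j),\qquad 1\le c_{ii}\le\frac1{1-\beta^2},\qquad \|C_0\|_\infty,\ \|\Sigma\|_\infty\le\frac1{1-\beta}.\tag{2.1}$$
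Define
$$w_{ij}=c_{ii}c_{jj},\qquad \omega=(1+\beta)^2-1<1,\qquad PM=(I+|A|)M(I+|A|)'-M.$$
For every symmetric $M$ and every pair $e$,
$$|M_e-(C_0MC_0)_e/w_e|\le(P|M|)_e.\tag{2.2}$$
We have $\sum_k|A_{jk}|\le\beta$ and $\sum_jc_{jj}|A_{jk}|\le\beta c_{kk}$. Hence $P$ has operator norm at most $\omega$ for each of the norms
$$|M|_{\max},\qquad \|M\|_*=\max_i\sum_jc_{jj}|M_{ij}|,\qquad \sum_{i,j}w_{ij}|M_{ij}|.$$
It follows that $\Pi=\sum_{k\ge1}P^k$, viewed as a nonnegative matrix indexed by unordered pairs, has bounded row sums and bounded column sums.

## 2.2. The Solution Path

Since $S$ is scale invariant, we may assume that the variances are one. Let $S^\circ$ be the sample covariance matrix, and put $Z^\circ=S^\circ-\Sigma$ and $Z=S-\Sigma$.

**Lemma 2.1.** *There is an event $\mathcal G$ of probability $1-O(1/n)$ on which*
$$|Z^\circ|_{\max}\le Kr,\qquad |Z_{ij}-Z_{ij}^\circ|\le Kr(|\Sigma_{ij}|+r),\qquad \max_i\sum_j(|Z_{ij}|-\lambda_{\min})_+\le n^{-1/5}.$$
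*For fixed $\epsilon>0$ and any nonrandom convex combination of the $|Z_{ij}|$, the probability that $\mathcal G$ occurs and the combination exceeds $\epsilon r$ is $O(n^{-c})$, where $c$ depends on $\epsilon$.*

*Proof.* Products of normal variables are sub-exponential, so
$$\mathbb E\exp(u\sqrt n|Z^\circ_{ij}|)\le2\exp(Ku^2),\qquad 0\le u\le c\sqrt n.$$
This gives the first bound. When that bound holds,
$$|Z_{ij}-Z^\circ_{ij}|\le K(|\Sigma_{ij}|+r)(|Z^\circ_{ii}|+|Z^\circ_{jj}|).$$
This gives the second bound and, by Jensen's and Markov's inequalities, the last assertion.

For the third bound, fix $i$ and let $t=\sqrt n\lambda_{\min}$. Conditioning on the observations of variable $i$ shows that, for $j\ne i$,
$$S^\circ_{ij}=\Sigma_{ij}S^\circ_{ii}+(S^\circ_{ii}/n)^{1/2}g_j,$$
where $g$ is centered normal, with variances at most one and covariance of bounded spectral norm. At most $K\ell^4$ indices $j$ have $|\Sigma_{ij}|>\ell^{-4}$. For any other index, $|Z_{ij}|>\lambda_{\min}$ implies $|g_j|>t-1$.

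The number of such indices is at most $\sum_j(|g_j|-t+2)_+^2$. This sum has mean at most $p^{1/(4\gamma)+o(1)}$, and its square root is a 1-Lipschitz function of $g$. By Gaussian concentration it is at most $n^{1/4+o(1)}$ for all $i$, with the required probability. Each index contributes at most $Kr$ to the row sum, which proves the bound. ∎

The next two lemmas hold on $\mathcal G$, uniformly over $\Omega$. For an off-diagonal pair $e$ define
$$\psi_{\lambda,e}(y)=\operatorname{sign}(y)\min\Big\{|y|,\ \lambda,\ \frac{((1+\mu)\lambda-\mu w_e|y|)_+}{1-\mu w_e}\Big\}.$$
This function is 1-Lipschitz, because $\mu w_e<1/2$. A direct calculation shows that $\xi$ is a generalized derivative of $p_\lambda(|\cdot|)$ at $u$ if and only if $\xi=\psi_{\lambda,e}(\xi+u/w_e)$.

Write a positive definite matrix as $C=(\Sigma+F)^{-1}$, and put
$$\xi=C^{-1}-S=F-Z,\qquad Y_e=\xi_e+C_e/w_e.$$
Then $C$ is stationary for $Q_\lambda$ exactly when $F$ has zero diagonal and
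$$F_e=Z_e+\psi_{\lambda,e}(Y_e)\quad\text{for all off-diagonal }e.\tag{2.3}$$
In that case $e$ is selected if and only if $|Y_e|>\lambda$.

With $N=C_0FCFC_0$, we have $C=C_0-C_0FC_0+N$. Therefore, by (2.2),
$$Y_e=c_e/w_e-Z_e+H_e,\qquad |H|\le P|F|+|N|.\tag{2.4}$$

**Lemma 2.2.** *The estimate $\hat C_\lambda$ satisfies (2.3). With $\rho=d\lambda+n^{-1/5}=o(1)$,*
$$\|\hat C_\lambda-C_0\|_\infty\le K\rho,\qquad |F|_{\max}+|\hat C_\lambda-C_0|_{\max}\le K\lambda,\qquad |N|_{\max}\le K\rho\lambda.$$

*Proof.* Regard the right side of (2.3) as a continuous map $\mathcal T$ on small symmetric matrices $F$ with zero diagonal. Always $|(\mathcal TF)_e|\le|Z_e|+\lambda\le K\lambda$. For null $e$, (2.4) and the Lipschitz property give
$$|(\mathcal TF)_e|\le|H_e|+2(|Z_e|-\lambda)_+.\tag{2.5}$$
By Lemma 2.1,
$$\|\mathcal TF\|_*\le\omega\|F\|_*+K\|F\|_*^2+K\rho.$$
So $\mathcal T$ preserves a ball whose radius is a fixed multiple of $\rho$, and Brouwer's theorem gives a fixed point there. The stated bounds follow from $C-C_0=-CFC_0$ and the definition of $N$. For SCAD, $\|C\|\le1/0.85+o(1)<3/2$. For both penalties, strict convexity identifies this stationary point with $\hat C_\lambda$. ∎

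From now on we also index the path by $x=n\lambda^2/2$, and write $R(x)$ and $V(x)$. Put
$$D(x)=nL(\hat C_\lambda),\qquad \Lambda=\frac{1+\mu}{\|C_0\|^{-2}-\mu}.$$
The constant $\Lambda$ is positive and bounded by (2.1). The selected point $\hat x$ minimizes $D(x)+\kappa_nR(x)$.

**Lemma 2.3.** *If $x<x'$, every edge selected at $x'$ is selected at $x$, and*
$$D(x')-D(x)\le\{2\Lambda+o(1)\}R(x)(x'-x).\tag{2.6}$$
*For the LASSO, also*
$$D(x')-D(x)\ge2\{1-\omega-o(1)\}R(x')(x'-x).\tag{2.7}$$

*Proof.* Let $C,C'$ be the estimates at $\lambda$ and $\lambda'=\lambda+\delta$. Put $\Delta=C'-C$ and $\zeta=\max_e|Y'_e-Y_e|$, the maximum being over off-diagonal pairs. Since $\Delta=-C(\xi'-\xi)C'$, (2.2) and Lemma 2.2 give
$$\zeta\le\omega_n|\xi'-\xi|_{\max},\qquad \omega_n=\omega+o(1).$$
With $\bar w=(1-\beta^2)^{-2}$, the formula for $\psi$ gives
$$|\xi'-\xi|_{\max}\le\max\Big\{\zeta,\ \frac{(1+\mu)\delta+\mu\bar w\zeta}{1-\mu\bar w}\Big\}.$$
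As $\omega_n<1$, we obtain
$$\zeta\le\nu\delta,\qquad \nu=\frac{\omega_n(1+\mu)}{1-(1+\omega_n)\mu\bar w}.$$
For the LASSO $\nu=\omega_n<1$, and for SCAD $\nu<0.92$. Thus every $|Y_e|-\lambda$ decreases by at least $(1-\nu)\delta$, and the graphs are nested.

Let $b=\sum_{i\ne j}|\Delta_{ij}|$. By nesting, $b^2\le2R(x)\|\Delta\|_F^2$. The penalty has concavity at most $\mu$, and its derivative is $(1+\mu)$-Lipschitz in $\lambda$. Hence
$$\frac{\|\Delta\|_F^2}{\|C\|\,\|C'\|}\le\operatorname{tr}\{(C^{-1}-C'^{-1})\Delta\}=\operatorname{tr}\{(\xi-\xi')\Delta\}\le\mu\|\Delta\|_F^2+(1+\mu)\delta b.$$
It follows that $b\le\{2\Lambda+o(1)\}R(x)\delta$. By convexity of $L$,
$$L(C')-L(C)\le-\operatorname{tr}(\xi'\Delta)\le\lambda'b.$$
Sum this over a partition of $[\lambda,\lambda']$ and let the mesh tend to zero. Since $R$ is nonincreasing, this gives (2.6).

For the LASSO, $|C_e|=w_e(|Y_e|-\lambda)_+$ and $w_e\ge1$. Convexity gives
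$$L(C')-L(C)\ge\lambda\sum_{i\ne j}(|C_{ij}|-|C'_{ij}|)\ge2(1-\nu)R(x')\lambda\delta.$$
The same partition argument gives (2.7). ∎

## 2.3. False Discovery Rate of BIC with LASSO and SCAD

False edges have two sources. Some are caused by shrinkage of nearby true edges, and the others by large sample correlations. We show that the first kind is negligible relative to the number of selected edges, even when most true edges are missed. The second kind follows the curve
$$m(x)=p^2\,\bar\Phi(\sqrt{2x}).$$
By Mills' inequalities, $m(x+y)\le e^{-y}m(x)$ for $y\ge0$. Also $m(x+y)/m(x)=e^{-y}+o(1)$, uniformly for $x\ge x_{\min}$ and $0\le y\le1$.

**Lemma 2.4.** *On $\mathcal G$ we can write $V=V_1+V_2$, with both terms nonincreasing, so that the following statements hold.*

*(i) With probability $1-O(n^{-c})$, $V_2(x)\le n^{-c}\min\{R(x),s\}$ for all $x$.*

*(ii) For each $x$, $\mathbb E\{V_1(x)1_{\mathcal G}\}\le Km(x)$.*

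*(iii) Fix $0<\eta<1/2$. For every $M\ge1$, outside an event of probability at most $K_\eta(M^{-1}+\ell^{-3/2})$,*
$$|V_1(x)-m(x)|\le\eta\,m(x)\quad\text{for all $x$ with }m(x)\ge M.$$

*Proof.* All events below are intersected with $\mathcal G$.

*Step 1: pairs near strong edges.* Substitute $F=Z+\xi$ in the expansion of $C$ and use (2.2). For null $e$ this gives
$$|Y_e|\le\{\omega+o(1)\}\lambda+|(C_0ZC_0)_e|.$$
So there is $\lambda^*=Kr\ge2r$ beyond which no null pair is selected. By Lemma 2.1, a given null pair is selected somewhere in $\Omega$ with probability $O(n^{-c})$. It remains to consider $\lambda\le\lambda^*$.

By Lemma 2.2, every edge with $|c_e|\ge K_1r$ is selected throughout this range, if $K_1$ is large. Call these edges strong. Let $s_1$ be their number and $U$ their set of endpoints. Define the nonrandom sets
$$\mathcal A_0=\{e\in E_T:e\text{ meets }U\}\cup\{\{i,j\}:i\ne j,\ |\Sigma_{ij}|>\ell^{-4}\},$$
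$$\mathcal A_1=\mathcal A_0\cup\{e:(\Pi1_{\mathcal A_0})_e>\ell^{-4}\}.$$
For $i\notin U$ and $j\ne i$, (2.1) gives $|\Sigma_{ij}|\le Kdr<\ell^{-4}$. Hence $|\mathcal A_0|\le Ks_1(d+\ell^4)$. The column sums of $\Pi$ are bounded, so $|\mathcal A_1|\le s_1n^{o(1)}$.

Let $V_2$ count the selected null pairs in $\mathcal A_1$. Markov's inequality gives (i), since $s_1\le\min\{R(x),s\}$. Call the other null pairs *remote*, and let $V_1$ count those that are selected. There are $\tfrac12p^2\{1+O(n^{-c})\}$ remote pairs.

*Step 2: comparison with thresholding.* Let $E'$ be the set of true edges that do not meet $U$. For every $i$ we have $\sum_{k\notin U}|A_{ik}|\le Kdr$. Thus all entries of $P1_{E'}$, and hence of $\Pi1_{E'}$, are at most $Kdr$.

Let $\mathcal N$ be the set of null pairs outside $\mathcal A_0$. Define $v_f=Kr$ on $E_T\cup\mathcal A_0$, $v_f=2(|Z_f|-\lambda)_+$ on $\mathcal N$, and $v=0$ on the diagonal. By (2.4) and (2.5), $|F|\le P|F|+v+|N|$. Iterating,
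$$|H|\le\Pi v+(I+\Pi)|N|.\tag{2.8}$$
If a remote pair $e$ is not selected, then $F_e=H_e$, so (2.8) remains true with $v_e$ replaced by zero. If $|Z_e|\le\lambda$, then $v_e$ is already zero.

Put $t=\sqrt n\lambda$, $z_f=\sqrt n|Z_f^\circ|$, and
$$B_e=2\sum_{f\in\mathcal N,\ f\ne e}\Pi_{ef}(z_f-t+1)_+.$$
On $\mathcal N$ we have $\sqrt n|Z_f|=z_f+O(\ell^{-7/2})$. In either of the two cases just described, $\sqrt n|H_e|\le B_e+O(\ell^{-7/2})$. Recall that $Y_e=H_e-Z_e$. It follows that a remote pair is selected exactly when $z_e>t$, unless
$$|z_e-t|\le B_e+\ell^{-3}.\tag{2.9}$$

*Step 3: tail probabilities.* We use a special case of Theorem 1.1 of Zaitsev (1987). Let $W$ be $n^{-1/2}$ times a sum of $n$ independent, identically distributed centered vectors in dimension one or two. Suppose that these have bounded sub-exponential norm and covariance eigenvalues bounded away from zero. Let $W^*$ be centered normal with the same covariance. Then, for every Borel set $B$ with $u$-neighborhood $B^u$,
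$$\Pr(W\in B)\le\Pr(W^*\in B^u)+Ke^{-cu\sqrt n},$$
and the same holds with $W$ and $W^*$ exchanged. We take $u=n^{-1/4}$.

For $e\in\mathcal N$, the variance of $\sqrt nZ^\circ_e$ is $1+O(\ell^{-8})$. For distinct $e=\{i,j\}$ and $f=\{k,l\}$, the covariance is
$$\sigma_{ef}=\Sigma_{ik}\Sigma_{jl}+\Sigma_{il}\Sigma_{jk}.$$
By (2.1), $|\sigma_{ef}|\le\beta+\beta^2<0.6$ and $\sum_f|\sigma_{ef}|\le K$. Since $t\asymp\sqrt\ell$, the corresponding normal calculations give, uniformly over distinct $e,f\in\mathcal N$,
$$\Pr(z_e>t)=2\bar\Phi(t)\{1+O(\ell^{-3})\},\tag{2.10}$$
$$\Pr(z_e>t-K,\ z_f>t-K)\le n^{-c}\bar\Phi(t),\tag{2.11}$$
$$\Pr(z_e>t,\ z_f>t)=4\bar\Phi(t)^2\{1+O(\ell^{-3})\}\quad\text{if }|\sigma_{ef}|\le\ell^{-4}.\tag{2.12}$$
For (2.11), bound the tails of the sum and difference of the two normal variables. For (2.12), compare the joint density with the standard one on a square whose side is a large multiple of $\sqrt\ell$.

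*Step 4: counting.* We bound the probability of (2.9) in three cases. Let $\bar\pi$ bound the row sums of $\Pi$, and recall that all $z_f\le K\sqrt\ell$.

- If $B_e\le\ell^{-3}$, then $|z_e-t|\le2\ell^{-3}$. By (2.10), this has probability at most $K\ell^{-5/2}\bar\Phi(t)$.
- If $\ell^{-3}<B_e\le4\bar\pi+1$, then $z_e>t-K$. Markov's inequality for $B_e1\{z_e>t-K\}$, together with (2.11), gives probability at most $K\ell^{7/2}n^{-c}\bar\Phi(t)$.
- If $B_e>4\bar\pi+1$, then $K\sqrt\ell\sum_{f\in\mathcal N}\Pi_{ef}1\{z_f>t+1\}\ge1$. This has probability at most $K\sqrt\ell\,e^{-t}\bar\Phi(t)$.

Let $J(x)$ count the remote pairs with $z_e>t$. We have shown that
$$\mathbb E\{|V_1(x)-J(x)|1_{\mathcal G}\}\le K\ell^{-5/2}m(x).$$
For each $e$, at most $K\ell^4$ pairs $f$ fail the condition in (2.12). Hence
$$\mathbb EJ(x)=\{1+o(1)\}m(x),\qquad \operatorname{var}J(x)\le Km(x)+K\ell^{-3}m(x)^2.$$
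This proves (ii). By Markov's and Chebyshev's inequalities, the event $|V_1(x)-m(x)|>\eta m(x)/4$ has probability at most $K_\eta\{m(x)^{-1}+\ell^{-5/2}\}$.

Apply this on a grid of spacing $\eta/4$ starting at $x_{\min}$, at the points where $m\ge M/2$. There are $O(\ell)$ such points, and the sum of $1/m$ over them is at most $K_\eta/M$. Monotonicity of $V_1$ extends the estimate between grid points, proving (iii). ∎

Combining the last two lemmas gives the main result.

**Theorem 2.5.** *Assume (C1)–(C3), and use the LASSO or SCAD penalty.*

*(a) There is a constant $K$, depending only on $\beta$ and $\gamma$, such that $\mathrm{FDR}\le K/\kappa_n$ for all large $n$. In particular, BIC has $\mathrm{FDR}=O(1/\log n)$.*

*(b) For every $\epsilon>0$,*
$$\hat V\le\frac{2\Lambda+\epsilon}{\kappa_n}\,\hat R+O_p(1).$$
*Thus $\mathrm{FDP}\le\{2\Lambda+o_p(1)\}/\kappa_n$ whenever $\hat R/\kappa_n\to\infty$ in probability.*

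*Proof.* By Lemma 2.4(i), $V_2$ is negligible in both assertions. Optimality of $\hat x$, nesting and (2.6) give
$$\kappa_n\{V_1(\hat x)-V_1(\hat x+y)\}\le\{2\Lambda+o(1)\}\hat R\,y\tag{2.13}$$
whenever $\hat x\le\hat x+y\le x_{\max}$. Every comparison point used below is $O(\ell)$, and so is admissible by (C3).

Fix a small $y\in(0,1)$, and then a much smaller $\eta$. Work on the event of Lemma 2.4(iii). If $m(\hat x)\ge3M$, then $m(\hat x+y)\ge M$, and
$$V_1(\hat x+y)\le e^{-y}\frac{1+\eta}{1-\eta}V_1(\hat x).$$
For suitable $y$ and $\eta$, (2.13) therefore gives
$$\kappa_nV_1(\hat x)\le(2\Lambda+\epsilon/2)\hat R.\tag{2.14}$$
If $m(\hat x)<3M$ and $M$ is fixed, compare with the point where $m=3M$. Monotonicity gives $V_1(\hat x)\le6M$. Letting $n\to\infty$ and then $M\to\infty$ proves (b).

For (a), take $\epsilon=1$ and allow $1\le M\le n$. Define $x_M$ by $m(x_M)=1/M$. By Lemma 2.4(ii), $V_1(x_M)=0$ except with probability $K/M$. Suppose this holds and $m(\hat x)<3M$. If $\hat x\ge x_M$, then $V_1(\hat x)=0$. Otherwise $x_M-\hat x\le\log(3M^2)$, and (2.13) applies with $y=x_M-\hat x$. Together with (2.14), this yields
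$$\Pr\{\kappa_nV_1(\hat x)>K\hat R\log(3M^2)\}\le K(M^{-1}+\ell^{-3/2}).$$
Hence, for $0<u\le1$,
$$\Pr\{V_1(\hat x)>u\hat R\}\le Ke^{-c\kappa_nu}+K\ell^{-3/2}.$$
Integration over $u$ proves (a), because $\kappa_n\ell^{-3/2}\to0$. ∎

For the LASSO, $\Lambda=\|C_0\|^2$. If $\|C_0-I\|\to0$, the leading bound for BIC is $2/\log n$ with the LASSO and $2a/\{(a-2)\log n\}$ with SCAD.

## 2.4. Sharpness and Sensitivity of BIC with LASSO

A rule that selects nothing makes no false discoveries, so we must also determine what BIC finds. Its sensitivity is $(\hat R-\hat V)/s$. Define
$$\theta_n^2=\frac{2\log(p^2/s)+\kappa_n}{n}.$$

**Theorem 2.6.** *Use the LASSO penalty. Assume (C1)–(C3), $s\ge1$, $\liminf\kappa_n>2$, and $\max_i\sum_{j\ne i}|c_{ij}|\to0$. Fix $0<\epsilon<1$. The following limits hold in probability.*

*(a) If $c_e^2\ge(1+\epsilon)\theta_n^2$ for every true edge, the sensitivity tends to one. If also $s/\kappa_n\to\infty$, then*
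$$\kappa_n\,\mathrm{FDP}\to2,\qquad \kappa_n\,\frac{p^2\bar\Phi(\sqrt n\hat\lambda)}{\hat R}\to2.\tag{2.15}$$

*(b) If $c_e^2\le(1-\epsilon)\theta_n^2$ for every true edge, the sensitivity tends to zero.*

*Proof.* Here $\Lambda\to1$, and $\omega$ can be replaced by $o(1)$ in (2.7). Let $T(x)=R(x)-V(x)$ and $b=\log(p^2/s)$, so that $\{1-o(1)\}\ell\le b\le2\ell$. Put
$$x_\pm=(1\pm\epsilon/2)(b+\kappa_n/2).$$
For $\lambda=O(r)$, (2.4) gives $Y_e=\{1+o(1)\}c_e-Z_e+o(r)$. So a true edge missed at $x_+$ in case (a), or selected at $x_-$ in case (b), must have $|Z_e|\ge cr$. By Lemma 2.1 and Markov's inequality, with probability tending to one,
$$T(x_+)\ge s(1-n^{-c})\ \text{ in (a)},\qquad T(x_-)\le sn^{-c}\ \text{ in (b)}.\tag{2.16}$$
Since $\liminf\kappa_n>2$ and $\hat R\le s+\hat V$, Theorem 2.5(b) also gives $\hat V=O_p(s)$.

(a) Let $x_0=(1+\epsilon/4)b$. Then $m(x_0)\le sn^{-c}$, and Lemma 2.4 gives $R(x_0)\le s\{1+o_p(1)\}$. By (2.7), $D$ is nondecreasing. For every $x\ge x_+$, the value of $D+\kappa_nR$ exceeds its value at $x_0$ by at least
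$$\{2-o(1)\}R(x_+)(x_+-x_0)-\kappa_nR(x_0)\ge\kappa_ns\{\epsilon/2-o_p(1)\}.$$
Thus $\hat x<x_+$ with probability tending to one, and (2.16) gives the sensitivity.

Now let $s/\kappa_n\to\infty$. We have $m(x_{\min}+1)=p^{1+1/(4\gamma)-o(1)}$, which is of larger order than $s$. Since $\hat V=O_p(s)$, Lemma 2.4(iii) shows that $\hat x\ge x_{\min}+1$ with probability tending to one.

Fix $0<y<1$ and compare $\hat x$ with $\hat x-y$. By (2.7), (2.16) and Lemma 2.4(i),
$$\kappa_n\{V_1(\hat x-y)-V_1(\hat x)\}\ge\{2-o_p(1)\}\hat R\,y.$$
In particular $V_1(\hat x-y)\to\infty$. Lemma 2.4(iii) then gives $m(\hat x)\to\infty$, and shows that $V_1/m\to1$ at both points. Therefore
$$\kappa_nV_1(\hat x)/\hat R\ge2y/(e^y-1)-o_p(1).$$
Letting $y$ decrease to zero and using Theorem 2.5(b) proves (2.15).

(b) Lemma 2.4(iii) and $\hat V=O_p(s)$ give $m(\hat x)=O_p(s)$. Hence $\hat x\ge\{1-o_p(1)\}b$. On the event $\hat x\ge x_-$, the conclusion follows from (2.16). This settles the case of bounded $\kappa_n$.

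By passing to subsequences, we may assume $\kappa_n\to\infty$. Theorem 2.5(a) then gives $\hat V=o_p(s)$. On the event $\hat x<x_-$, optimality and (2.6) give
$$T(\hat x)-T(x_-)\le\frac{2+o(1)}{\kappa_n}\hat R\,(x_--\hat x)\le(1-\epsilon/2)T(\hat x)+o_p(s).$$
By (2.16), $T(\hat x)=o_p(s)$. ∎

The second limit in (2.15) is the equation that defines the Benjamini–Hochberg threshold at level $2/\kappa_n$. Under the conditions of part (a), BIC solves that equation asymptotically, although its penalty does not involve $p$. A fixed charge $\kappa_n=2/q$, with $0<q<1$, gives limiting false discovery proportion $q$. The theorem also gives the cost of taking $\kappa_n=\log n$: the squared detection boundary rises by $(\log n)/n$.

## 3. A Finite-Sample Bound for Independent Statistics

For independent statistics, the leading constant holds in expectation with no condition on the number of discoveries. Let $z_i\sim N(\theta_i,1)$ be finitely many independent variables. Let $\hat t$ be the smallest minimizer over $t\ge0$ of
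$$\sum_i\min(z_i^2,t^2)+\kappa\,\#\{i:|z_i|>t\},$$
and select the indices with $|z_i|>\hat t$. This is the information criterion for the LASSO with an orthonormal design and known variance. An index is null if $\theta_i=0$. The proof below uses a leave-one-out argument, a device familiar from the Benjamini–Hochberg procedure (Ferreira and Zwinderman, 2006).

**Theorem 3.1.** *For every number of variables, every mean vector and every $\kappa>0$,*
$$\mathrm{FDR}\le\frac2\kappa+\frac{8\pi^2}{3\kappa^2}.$$

*Proof.* Put $x_i=z_i^2/2$, $\tau=t^2/2$ and $h=\kappa/2$. Let $R$ and $V$ count the selected indices and the selected null indices. For null $i$, Mills' inequality says that the density of $x_i$ is at least its survival function.

Fix a null $i$ and condition on the other variables. Define
$$G(\tau)=\sum_{j\ne i}\{\min(x_j,\tau)+h1(x_j>\tau)\},\qquad \phi(x)=x+\min_{\tau\ge x}G(\tau).$$
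Let $\tau^*$ be the almost surely unique minimizer of $G(\tau)+\tau$, and put $R^*=1+\#\{j\ne i:x_j>\tau^*\}$. Since $G$ is right-continuous with only downward jumps, $\phi$ is continuous and strictly increasing. Define $\sigma$ by
$$\phi(\sigma)=G(\tau^*)+\tau^*+h.$$
Then $\phi(\sigma)-\phi(\tau^*)\ge h$, so $\sigma>\tau^*$.

Among thresholds $\tau\ge x_i$, the least value of half the criterion is $\phi(x_i)$. Among thresholds $\tau<x_i$ it is at least $\phi(\sigma)$, with equality when $x_i>\tau^*$. Hence, almost surely, $i$ is selected exactly when $x_i>\sigma$. In that case $\hat\tau=\tau^*$ and $R=R^*$.

Let
$$B=\{x\in(\tau^*,\sigma):G(x)<G(\tau)\text{ for all }\tau>x\},$$
and let $|B|$ be its length. If $x_i\in B$, then $\hat\tau=x_i$. The slope of $\phi$ is at most $R^*$ on $B$, and equals one almost everywhere else in $(\tau^*,\sigma)$. Thus
$$h\le\sigma-\tau^*+R^*|B|.$$
The density bound gives $|B|\Pr(x_i>\sigma)\le\Pr(x_i\in B)$. Multiply the last display by $\Pr(x_i>\sigma)/R^*$ and remove the conditioning:
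$$h\,\mathbb E\frac{1(x_i>\hat\tau)}{R\vee1}\le\Pr(\hat\tau=x_i)+\mathbb E\frac{(x_i-\hat\tau)_+}{R\vee1}.$$
The events $\{\hat\tau=x_i\}$ are almost surely disjoint. Let $\Xi$ be the average of $x_i-\hat\tau$ over the selected null indices, with $\Xi=0$ if there are none. Summing over null $i$ gives
$$h\,\mathrm{FDR}\le1+\mathbb E(\mathrm{FDP}\cdot\Xi).\tag{3.1}$$

Now raise $\hat\tau$ to the $k$th smallest selected null value. This removes at least $k$ indices, so by optimality that value exceeds $\hat\tau$ by at least $hk/R$. Averaging over $k\le V$ gives $\mathrm{FDP}\le2\Xi/h$.

It remains to bound $\mathbb E\Xi^2$. The cumulative hazard maps the null $x_i$ to independent unit exponentials and does not decrease distances. By Rényi's representation of exponential order statistics,
$$\Xi\le\Xi^*=\sup_{k\ge1}(e_1+\cdots+e_k)/k$$
for independent unit exponentials $e_j$.

The event $\Xi^*\le u$ says that a unit Poisson process has at least $k$ points by time $uk$, for every $k$. This is the survival event of a branching process with Poisson$(u)$ offspring. For $u>1$, its extinction probability $v<1$ satisfies $u=-\log v/(1-v)$. Consequently
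$$\mathbb E(\Xi^*)^2=\int_0^1\frac{\log^2v}{(1-v)^2}\,dv=\frac{\pi^2}3.$$
Substitution in (3.1) gives $\mathrm{FDR}\le h^{-1}+2\pi^2/(3h^2)$. ∎

Refitting removes this protection. After refitting, BIC selects every $i$ with $z_i^2>\log n$. If all means are zero and there are $n$ variables, its false discovery rate tends to one.

## 4. Conclusion

Under (C1)–(C3), the ordinary BIC keeps the false discovery rate of order at most $1/\log n$ for the LASSO and SCAD estimates. This holds even when the edges outnumber the observations and exact recovery is impossible. For the LASSO with vanishing off-diagonal row sums, both the constant $2$ and the detection boundary are sharp.

The results have three main limitations.

- Condition (C2) is restrictive, and we do not claim that its constants are optimal. Some restriction is needed for the LASSO, which can select false edges even with unlimited data (Meinshausen, 2008).
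- For graphs, the explicit leading constant is proved only when the number of discoveries is large relative to $\kappa_n$.
- The adaptive LASSO is not covered, because its random weights interfere with the nesting argument of Lemma 2.3.
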